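# Bartlett correction of regenerative empirical likelihood for Harris chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regenerative block empirical likelihood applies Owen's method to the excursions of a Markov chain from an atom. Harari-Kermadec conjectured that a Bartlett correction lowers its coverage error to $O(n^{-2})$, the rate known for independent data. We prove this conjecture. The correction factor is the i.i.d. one, although the number of blocks is random and correlated with their contents. We then obtain the same rate for Harris chains with no atom and an unknown transition kernel. The chain is cut at approximate regeneration times, and products of neighbouring blocks are deleted from the dual likelihood. Any polynomial rate of estimation of the transition density on one small set is enough. In particular, the dimension, the Hölder exponent and the order of the minorization do not affect the rate, and no asymptotic efficiency is lost. Both results allow nuisance parameters and over-identification.

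**Keywords:** Bartlett identities, empirical likelihood, Nummelin splitting, coverage error

**MSC codes:** 62G15, 62G20, 62M05, 60J05

## 1. Introduction

For independent data, the empirical likelihood (EL) ratio of Owen (1990) is Bartlett correctable. Dividing it by one estimated constant reduces the coverage error of its confidence regions from $O(n^{-1})$ to $O(n^{-2})$. This was proved by DiCiccio, Hall and Romano (1991). It was extended to nuisance parameters and over-identified models by Chen and Cui (2006, 2007) and Matsushita and Otsu (2013).

The corresponding rates for dependent data are much slower. The corrected block EL of Kitamura (1997) has error $O(n^{-5/6})$, as does the adjusted version of Wang and Polonik (2021). Corrections in the frequency domain (Chan and Liu 2010) concern spectral parameters of linear processes and do not cover the mean. For Markov chains, the bootstrap of Horowitz (2003) reaches $O(n^{-3/2+\varepsilon})$ for symmetric intervals, if the transition density has enough derivatives.

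Regeneration offers a way to recover the i.i.d. rates. A chain with an atom splits into independent blocks, and Bertail and Clémençon (2004a, 2006) showed that resampling these blocks is accurate to $O_P(n^{-1})$. Harari-Kermadec (2011) applied EL to the same blocks. He established the $\chi^2$ limits of this method, called ReBEL, and conjectured that in the atomic case a Bartlett correction would give $O(n^{-2})$. The difficulty is that the blocks completed by time $n$ are not an i.i.d. sample of fixed size.

Most time series models have no atom, and then a second difficulty appears. The splitting of Nummelin (1978) requires the transition density. Once this density is estimated, consecutive blocks are dependent, to an extent governed by a nonparametric rate. If the minorization takes several steps, they are dependent even when the density is known. For chains without an atom, Harari-Kermadec proved first-order results under a one-step minorization.

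We obtain the rate $O(n^{-2})$ in both settings. Theorem 1 proves the conjecture for the original statistic and for its profile and over-identified versions. Theorem 2, our main result, treats chains with an unknown kernel. It rests on two observations.

First, an error $\varepsilon$ in the splitting probabilities creates a dependence of order $\varepsilon^K$ between blocks more than $K$ apart. If $\varepsilon$ is any negative power of $n$, a fixed $K$ makes this negligible. Second, expand the dual likelihood $\prod_j(1+\lambda'Y_j)$ and delete every term containing two blocks at distance at most $K$. The remaining polynomial has expectation one for centred $K$-dependent blocks, so it satisfies the Bartlett identities.

This polynomial is the independence polynomial, or hard-core partition function, studied by Shearer (1985) and Scott and Sokal (2005). Reading EL as a likelihood in $\lambda$ is due to Mykland (1995). Our treatment of the cumulants builds on the link between Bartlett identities and large deviations in Mykland (1999). Estimating the density on a separate stretch of data follows Bertail and Clémençon (2004b).

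Section 2 gives the notation and the standing assumptions. Section 3 treats atomic chains and Section 4 general Harris chains. Section 5 checks the assumptions on some examples. All proofs are in the appendix.

## 2. Preliminary statement

### 2.1 Framework

Let $X$ be an aperiodic positive Harris chain on a standard Borel space $E$, with kernel $\Pi$, initial law $\nu$ and invariant law $\mu$. The parameter $\theta_0$ is interior to a compact convex set $\Theta\subset\mathbb R^p$ and solves
$$\mathbb E_\mu[m(X,\theta_0)]=0,\qquad m:E\times\Theta\to\mathbb R^r,\quad r\ge p.$$
We write $O(k^{-\infty})$ for a quantity that is $O(k^{-c})$ for every $c$.

**H0.** $\int\mu(dx)\|\Pi^k(x,\cdot)-\mu\|_{TV}+\|\nu\Pi^k-\mu\|_{TV}=O(k^{-\infty})$.

**H1.** The function $m(x,\cdot)$ is $C^7$. Its derivatives of orders $0$ to $7$ are bounded on $\Theta$ by a function $m_*(x)$ with all moments finite under $\mu$. The solution $\theta_0$ is unique, $D=\mathbb E_\mu[\partial_\theta m(X,\theta_0)]$ has rank $p$, and $\Sigma=\lim n^{-1}\mathrm{Var}_\mu\sum_{i\le n}m(X_i,\theta_0)$ is invertible.

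H0 follows from the usual return time conditions on a small set, imposed at all orders (Nummelin and Tuominen 1983). It requires neither stationarity nor exponential mixing.

As in the i.i.d. theory, we need a smoothness condition that excludes lattice data. It will concern a vector $f:E\to\mathbb R^s$, made of $m(\cdot,\theta_0)$ followed by some components of its $\theta$-derivatives at $\theta_0$. These components are chosen so that every derivative of order at most $5$ is an affine function of $f$. For a mean, $f=m(\cdot,\theta_0)$. Call a measure on $\mathbb R^s$ *smooth* if it dominates a positive multiple of Lebesgue measure on some ball.

### 2.2 Likelihood ratios and their Bartlett factor

Given a log-likelihood ratio $r_n(\theta)$ with minimizer $\tilde\theta_n$, we consider two statistics.

**(a)** For $\theta=(\gamma,\beta)$, where the nuisance parameter $\beta$ may be absent,
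$$W_n=2\inf_\beta r_n(\gamma_0,\beta)-2r_n(\tilde\theta_n),\qquad d=\dim\gamma .$$

**(b)** For the test of the moment equation,
$$W_n=2r_n(\tilde\theta_n),\qquad d=r-p\ge1 .$$

We allow $p=0$ in (b). This gives the statistic $2r_n(\theta_0)$ of the conjecture, with $d=r$, $f=m(\cdot,\theta_0)$ and no differentiability assumption. We denote by $F_d$ the $\chi^2_d$ distribution function.

Let $\mathcal P$ be the space of polynomials of degree at most $6$ in $(\theta,\lambda)\in\mathbb R^p\times\mathbb R^r$ that vanish at $\lambda=0$. For $x\in\mathcal P$ write
$$x(\theta,\lambda)=\lambda'm_x+\lambda'D_x\theta-\tfrac12\lambda'\Sigma_x\lambda+\cdots,\qquad x^\circ=x-\lambda'm_x .$$
Suppose that $\Sigma_x$ is positive definite and $D_x$ has rank $p$. Then every $y$ near $x^\circ$ has a unique critical point near the origin, and so does its restriction to $\gamma=0$.

In case (a), let $w(y)$ be twice the restricted critical value minus twice the unrestricted one. In case (b), let $w(y)$ be twice the unrestricted critical value. The function $w$ is analytic and homogeneous of degree one. For tensors $\mathsf k_2,\mathsf k_3$ over $\mathcal P$, put
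$$\mathcal B(x,\mathsf k_2,\mathsf k_3)=\frac1d\Big\{\frac16w^{(3)}(x^\circ)[\mathsf k_3]+\frac18w^{(4)}(x^\circ)[\mathsf k_2\otimes\mathsf k_2]\Big\}.$$
This is a compact form of the factor of Lawley (1956). It involves only coefficients of degree at most $4$, because the critical points of $x^\circ+\Delta$ are $O(|\Delta|)$.

The quantities below may be undefined on events of probability $O(n^{-2})$, for instance when there are too few blocks. They can be given any value there.

## 3. The regenerative case

### 3.1 Corrected ReBEL algorithm

Let $A$ be a known atom with $\mu(A)>0$ and return time $\tau_A$.

**Algorithm 1 (Bartlett corrected ReBEL).**

1. Let $T_0<\dots<T_{l_n}$ be the visits to $A$ up to time $n$. Form the blocks and their sums
$$B_j=(X_{T_{j-1}+1},\dots,X_{T_j}),\qquad Y_j(\theta)=\sum_{T_{j-1}<i\le T_j}m(X_i,\theta).\tag{1}$$
2. Compute $r_n(\theta)=\sup_\lambda\sum_{j=1}^{l_n}\log(1+\lambda'Y_j(\theta))$, and then $W_n$.
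3. Let $\xi_j(\vartheta)\in\mathcal P$ be the Taylor polynomial at the origin of $(\theta,\lambda)\mapsto\log(1+\lambda'Y_j(\vartheta+\theta))$. Let $\hat b$ be the value of $\mathcal B$ at the first three empirical cumulants of the $\xi_j(\tilde\theta_n)$.
4. Compare $W_n$ with the $\chi^2_d$ quantile multiplied by $1+\hat b/l_n$.

Steps 1 and 2 are those of Harari-Kermadec (2011). Steps 3 and 4 treat the blocks as an i.i.d. sample of fixed size.

### 3.2 Coverage accuracy

**H2.** For some $k$, the measure $\mathbb P_A\big(\tau_A=k,\ \sum_{i=1}^kf(X_i)\in\cdot\big)$ is smooth.

**Theorem 1.** *Assume H0, H1 and H2. Let $b$ be the value of $\mathcal B$ at the first three cumulants of $\xi_1(\theta_0)$. In cases (a) and (b), uniformly for $z$ in compact subsets of $(0,\infty)$,*
$$\mathbb P_\nu(W_n\le z)=F_d(z)-\frac{b\,\mathbb E_A[\tau_A]}{n}\,zF_d'(z)+O(n^{-2}),$$
$$\mathbb P_\nu\big(W_n\le(1+\hat b/l_n)z\big)=F_d(z)+O(n^{-2}).$$

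**Note 1 (Value of the factor).** The constant $b$ is the Bartlett factor of an i.i.d. sample of blocks. For $2r_n(\theta_0)$ it has the familiar form
$$b=r^{-1}\big\{\tfrac12\mathbb E|Y|^4-\tfrac13\mathbb E(Y'Y^*)^3\big\},$$
where $Y$ and $Y^*$ are independent copies of the standardized block sum.

**Note 2 (Random number of blocks).** The theorem cannot be obtained by conditioning on $l_n$, since the blocks are dependent given $l_n$. The factor is unchanged because of a cancellation proved in Lemma 5.

## 4. The case of general Harris chains

### 4.1 Algorithm

We now assume no atom. Fix any $\alpha\in(0,1)$.

**H3.** There are a known integer $q\ge1$, a known set $S$ with $\mu(S)>0$ and a known probability $\Phi$ on $S$ with the following property. For $x\in S$, the restriction of $\Pi^q(x,\cdot)$ to $S$ has a $\Phi$-density $\mathsf p(x,\cdot)$, and $\mathsf p$ is bounded above and away from zero on $S^2$.

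**H4.** An estimator $\hat{\mathsf p}$ based on the first $n_0=q\lceil n^\alpha\rceil$ observations satisfies, for some $a>0$,
$$\mathbb P_\nu\Big(\sup_{S^2}|\hat{\mathsf p}-\mathsf p|>n^{-a}\Big)=O(n^{-2}).$$

**H5.** For some multiple $k$ of $q$, the conditional law of $\sum_{i=1}^kf(X_i)$ given $(X_0,X_k)$ is smooth with positive $\mathbb P_\mu$-probability.

Fix an integer $K\ge4/a$. Let $(\omega_i)$ be i.i.d. uniform variables on $[0,1]$, independent of $X$.

**Algorithm 2 (Corrected approximate ReBEL).**

1. Put $\hat\delta=\frac12\inf_{S^2}\hat{\mathsf p}$. Call a multiple $i>n_0$ of $q$ a *cut* if $X_{i-q},X_i\in S$ and $\omega_i\le\hat\delta/\hat{\mathsf p}(X_{i-q},X_i)$.
2. Skip the first $K$ cuts and call the next ones $T_0<T_1<\cdots$. Define $B_j$ and $Y_j$ by (1), and put $\tau_j=T_j-T_{j-1}$. With $n_1=n-3n_0$, keep the first
$$N=K+1+\max\{j:T_j\le T_0+n_1\}$$
blocks.
3. Starting from $Z_j=1$ for $j\le0$, compute
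$$Z_j(\theta,\lambda)=Z_{j-1}(\theta,\lambda)+\lambda'Y_j(\theta)\,Z_{j-K-1}(\theta,\lambda).\tag{2}$$
Obtain $W_n$ from
$$r_n(\theta)=\sup\big\{\log Z_N(\theta,\lambda):\ t\mapsto Z_N(\theta,t\lambda)\text{ is nondecreasing on }[0,1]\big\}.\tag{3}$$
4. Let $\xi_j(\vartheta)\in\mathcal P$ be the Taylor polynomial at the origin of $\log(Z_j/Z_{j-1})(\vartheta+\theta,\lambda)$. With $L=6K$ and all indices in $\{1,\dots,N\}$, put
$$\hat u=\frac1{n_1}\sum_j\xi_j(\tilde\theta_n),\qquad \zeta_j=\xi_j(\tilde\theta_n)-\tau_j\hat u,\qquad \hat{\mathsf k}_2=\frac1{n_1}\sum_{|i-j|\le L}\zeta_i\otimes\zeta_j,$$
$$\hat{\mathsf k}_3=\frac1{n_1}\sum_{\mathrm{diam}\{i,j,k\}\le2L}\zeta_i\otimes\zeta_j\otimes\zeta_k-\frac3{n_1}\sum_{|i-j|\le L}\tau_i\,\zeta_j\otimes\hat{\mathsf k}_2 .$$
5. Put $\hat b=\mathcal B(\hat u,\hat{\mathsf k}_2,\hat{\mathsf k}_3)$. Compare $W_n$ with the $\chi^2_d$ quantile multiplied by $1+\hat b/n_1$.

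The solution of (2) is
$$Z_N=\sum_J\prod_{j\in J}\lambda'Y_j(\theta),$$
where $J$ runs over the subsets of $\{1,\dots,N\}$ whose elements are more than $K$ apart. For $K=0$ it is $\prod_j(1+\lambda'Y_j)$, and by concavity (3) is then the usual EL ratio.

### 4.2 Main theorem

**Theorem 2.** *Assume H0, H1 and H3–H5. In cases (a) and (b), uniformly for $z$ in compact subsets of $(0,\infty)$,*
$$\mathbb P_\nu(W_n\le z)=F_d(z)+O(n^{-1}),$$
$$\mathbb P_\nu\big(W_n\le(1+\hat b/n_1)z\big)=F_d(z)+O(n^{-2}).$$
*Moreover, $\sqrt n(\tilde\theta_n-\theta_0)$ converges in law to $\mathcal N(0,(D'\Sigma^{-1}D)^{-1})$. The statistic $W_n$ changes by $o_P(1)$ if $r_n(\theta)$ is replaced by the optimally weighted criterion*
$$\tfrac n2\big|\Sigma^{-1/2}\big(\bar m_n+D(\theta-\theta_0)\big)\big|^2,\qquad \bar m_n=n^{-1}\sum_{i=1}^nm(X_i,\theta_0).$$

**Note 3 (Efficiency).** Nearly independent blocks could also be obtained by leaving gaps between them. With blocks of bounded mean length, this discards a fixed fraction of the sample. Algorithm 2 leaves out only $O(n^\alpha)$ observations, and $\alpha$ may be arbitrarily small.

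**Note 4 (Order of the minorization).** When $q>1$, even the exact splitting gives blocks that are in general only 1-dependent. The recursion (2) absorbs this dependence together with the one due to $\hat{\mathsf p}$.

## 5. Some examples

### 5.1 A queue

Let $X_{i+1}=(X_i+\varepsilon_{i+1})^+$, with $X_0$ fixed. Suppose that the increments are i.i.d., with negative mean, an exponential moment and a positive continuous density $g$. The chain is geometrically ergodic (Meyn and Tweedie 2009), with atom $\{0\}$.

On $\{\tau_A=2\}$, the sum $X_1+X_2$ has sub-density $g(y)\mathbb P(\varepsilon_1\le-y)$ for $y>0$. So H2 holds for the stationary mean, and Theorem 1 applies.

### 5.2 Chains with a Hölder transition density

**Proposition 3.** *Assume H0 and H3, where $S$ is a cube in $\mathbb R^k$ and $\Phi$ is uniform. If $\mathsf p$ is Hölder with exponent $h\in(0,1]$, a histogram satisfies H4 for every $a<\alpha h/(2h+4k)$.*

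Consider for instance $X_i=g(X_{i-1},\dots,X_{i-k})+\varepsilon_i$, with $g$ bounded, Hölder and unknown. Let the i.i.d. innovations have all moments and an unknown positive Hölder density.

The stacked chain is uniformly ergodic and satisfies H3 on any cube, with $q=k$. Given its states at times $0$ and $2k$, the $k$ intermediate values have a positive continuous density, so H5 holds for the mean. Theorem 2 therefore gives efficient intervals for the mean with coverage error $O(n^{-2})$, for every order $k$ and every Hölder exponent.

## 6. Conclusion

Regenerative empirical likelihood has the two-sided accuracy of the i.i.d. theory. With an atom, the i.i.d. correction applies as it stands. Without one, a crude estimate of the kernel and the recursion (2) give the same rate.

These results are asymptotic, and we have not studied them by simulation. The moment conditions and the bound $K\ge4/a$ are not optimized. Conditions H2 and H5 are stronger than Cramér's condition, and they exclude indicator functionals such as crossing probabilities.

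## References

- Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* 22, 2442–2485.
- Barndorff-Nielsen, O. E. and Hall, P. (1988). On the level-error after Bartlett adjustment of the likelihood ratio statistic. *Biometrika* 75, 374–378.
- Bertail, P. and Clémençon, S. (2004a). Edgeworth expansions of suitably normalized sample mean statistics for atomic Markov chains. *Probab. Theory Related Fields* 130, 388–414.
- Bertail, P. and Clémençon, S. (2004b). Approximate regenerative block-bootstrap for Markov chains: second-order properties. *Proceedings of Compstat 2004*.
- Bertail, P. and Clémençon, S. (2006). Regenerative block bootstrap for Markov chains. *Bernoulli* 12, 689–712.
- Chan, N. H. and Liu, L. (2010). Bartlett correctability of empirical likelihood in time series. *J. Japan Statist. Soc.* 40, 221–238.
- Chen, S. X. and Cui, H. (2006). On Bartlett correction of empirical likelihood in the presence of nuisance parameters. *Biometrika* 93, 215–220.
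- Chen, S. X. and Cui, H. (2007). On the second-order properties of empirical likelihood with moment restrictions. *J. Econometrics* 141, 492–516.
- DiCiccio, T., Hall, P. and Romano, J. (1991). Empirical likelihood is Bartlett-correctable. *Ann. Statist.* 19, 1053–1061.
- Harari-Kermadec, H. (2011). Regenerative block empirical likelihood for Markov chains. *J. Nonparametr. Stat.* 23, 781–802.
- Horowitz, J. L. (2003). Bootstrap methods for Markov processes. *Econometrica* 71, 1049–1082.
- Kitamura, Y. (1997). Empirical likelihood methods with weakly dependent processes. *Ann. Statist.* 25, 2084–2102.
- Lawley, D. N. (1956). A general method for approximating to the distribution of likelihood ratio criteria. *Biometrika* 43, 295–303.
- Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* 4, 319–329.
- Matsushita, Y. and Otsu, T. (2013). Second-order refinement of empirical likelihood for testing overidentifying restrictions. *Econometric Theory* 29, 324–353.
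- Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.
- Mykland, P. A. (1995). Dual likelihood. *Ann. Statist.* 23, 396–421.
- Mykland, P. A. (1999). Bartlett identities and large deviations in likelihood theory. *Ann. Statist.* 27, 1105–1117.
- Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43, 309–318.
- Nummelin, E. and Tuominen, P. (1983). The rate of convergence in Orey's theorem for Harris recurrent Markov chains with applications to renewal theory. *Stochastic Process. Appl.* 15, 295–311.
- Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* 18, 90–120.
- Saulis, L. and Statulevičius, V. A. (1991). *Limit Theorems for Large Deviations*. Kluwer.
- Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118, 1151–1261.
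- Shearer, J. B. (1985). On a problem of Spencer. *Combinatorica* 5, 241–245.
- Wang, G. and Polonik, W. (2021). Adjusted blockwise empirical likelihood ratio confidence region with proper finite sample coverage accuracy for weakly dependent data. arXiv:1912.07699.

## Appendix A. Proofs

The two theorems are proved together. We take $\theta_0=0$ and write $Y_j=Y_j(0)$ and $\xi_j=\xi_j(0)$. The abbreviation *w.h.p.* means outside an event of probability $O(n^{-\infty})$. Cumulants are denoted by $\kappa$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Local sums

Suppose that the initial law is at most $C\mu$. The law of the path is then at most $C\,\mathbb P_\mu$. By H0, the absolute regularity coefficients of $(X_i,\omega_i)$ are $O(k^{-\infty})$.

Call a variable $\eta$ *local at time $i$* if there are functions $\eta^{(k)}$ of $(X_j,\omega_j)_{|j-i|\le k}$ such that, for every finite $t\ge1$,
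$$\|\eta\|_t=O(1),\qquad\|\eta-\eta^{(k)}\|_t=O(k^{-\infty}).$$
The constants must not depend on $i$ or $n$. A *local sum* is a sum of variables local at times in $[0,n]$, with boundedly many at each time. A *boundary term* is a local sum with a bounded number of terms.

**Lemma 1.** *A joint cumulant of fixed order of local sums is $O(n)$. It is $O(1)$ if one of them is a boundary term. Let $V$ be a vector of local sums and $\bar V=V/n$. Then:*

1. *The centred moments of $\bar V$ of order $j$ are $O(n^{-\lceil j/2\rceil})$. For each $\epsilon>0$, $|\bar V-\mathbb E\bar V|\le n^{-1/2+\epsilon}$ w.h.p.*
2. *For polynomials $P_1,\dots,P_j$ with bounded degrees and coefficients, $\kappa(P_1(\bar V),\dots,P_j(\bar V))=O(n^{1-j})$.*

*Proof.* Consider $j$ local variables, and let $g$ be the largest gap between their ordered times. Replace each by its approximation of range $g/3$. By the covariance inequality for mixing sequences, all their mixed moments factor across the gap up to $O(g^{-\infty})$. Their joint cumulant is therefore $O(g^{-\infty})$. When one time is fixed, there are $O((1+g)^{j-1})$ configurations with largest gap $g$. This proves the bounds on cumulants, and assertion 1 follows.

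For assertion 2 we use the formula of Leonov and Shiryaev (1959). The joint cumulant of $j$ products equals $\sum_\sigma\prod_{I\in\sigma}\kappa(I)$, where $\sigma$ runs over the partitions of all the factors that connect the $j$ products. A class $I$ contributes $O(n^{1-|I|})$, and connectedness forces $\sum_I(|I|-1)\ge j-1$. ∎

### A.2 Reduction to stationary blocks

In the atomic case, call the visits to $A$ cuts. In the Harris case, condition on the first $n_0$ observations and assume $\sup|\hat{\mathsf p}-\mathsf p|\le n^{-a}$. By H4 this assumption costs $O(n^{-2})$. The cutting rule is now deterministic, and $c\le\hat\delta/\hat{\mathsf p}\le1/2$ for large $n$. All estimates below are uniform over such rules.

Under $\mathbb P_\mu$, the number of cuts in an interval of large length $k$ is a local sum with mean at least $ck$. Lemma 1 gives
$$\mathbb P_\mu(\text{no cut in a given interval of length }k)=O(k^{-\infty}).\tag{4}$$
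In the Harris case this holds already for the rule with the constant $c$ in place of $\hat\delta/\hat{\mathsf p}$, which does not depend on the data. By H0, it follows that $T_0\le2n_0$ and $T_N\le n$ w.h.p. in Algorithm 2. Similarly, $T_0$ has all moments in Algorithm 1.

In the Harris case, the states at successive cuts form a Markov chain on $S$, with kernel $Q$ say. Decompose according to the state $x'$ occupied $q$ steps before the next cut. This shows that $Q(x,dy)$ is a mixture of probabilities proportional to $(\mathsf p/\hat{\mathsf p})(x',y)\Phi(dy)$. Hence
$$Q(x,dy)=(1+O(n^{-a}))\,\Phi(dy).$$
So $Q$ has an invariant law $\pi$ of the same form. Since $\mu=\mu\Pi^q\ge c\,\Phi$, we have $\pi\le C\mu$.

The kernel $Q-\pi$ has $\pi$-density $O(n^{-a})$. Therefore $Q^K-\pi=(Q-\pi)^K$ has $\pi$-density $O(n^{-aK})=O(n^{-4})$. In particular, the law of $X_{T_0}$ is within $O(n^{-4})$ of $\pi$ in total variation.

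We may thus move the origin to $T_0$ and work in the following *reference model*.

- The chain starts at $T_0=0$ from $\pi\le C\mu$. In the atomic case, $\pi=\mu(\cdot\mid A)$.
- The horizon is renamed $n$, and $l_n=\max\{j:T_j\le n\}$.
- In the atomic case, $K=0$ and $N=l_n$. In the Harris case, $N=l_n+K+1$.

The blocks are now stationary, with mean length $\bar\tau$. Let $\mathcal F_j$ be the history up to $T_j$, trivial for $j<0$. For every integrable function $g$ of $(B_j,B_{j+1},\dots)$,
$$\big|\mathbb E[g\mid\mathcal F_{j-K-1}]-\mathbb Eg\big|\le Cn^{-4}\,\mathbb E|g|.\tag{5}$$
The ergodic theorem, applied to the chain and to the blocks, gives $\mathbb EY_j(\theta)=\bar\tau\,\mathbb E_\mu m(X,\theta)$. In particular $\mathbb EY_j=0$.

### A.3 Bartlett identities

A *window variable* is $g_j=g(B_{j-v},\dots,B_j)$, with $v$ fixed and blocks of index at most $0$ taken to be empty. It must be bounded by a polynomial in the sum of $1+m_*(X_i)$ over these blocks.

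Then $\sum_{j\le N}g_j$ is a local sum. Indeed, attach $g_j$ to time $\min(T_j,n)$. By (4), the variable attached to time $i$ is determined by the path within distance $k$ of $i$, except with probability $O(k^{-\infty})$. Hölder's inequality and H1 give the required moments. In the same way, $T_N-n$ is a boundary term.

From (2), the ratios $\rho_j=Z_j/Z_{j-1}$ satisfy
$$\rho_j=1+\frac{\lambda'Y_j(\theta)}{\rho_{j-1}\cdots\rho_{j-K}}.\tag{6}$$
By induction, the part of degree $k$ in $\lambda$ of $\log\rho_j$ is a polynomial in $Y_{j-(k-1)K}(\theta),\dots,Y_j(\theta)$. Thus $\xi_j$ is a window variable with $v=5K$.

**Lemma 2.** *Let $g_j$ be a real window variable with $|\mathbb E[g_j\mid\mathcal F_{j-L-1}]|\le Cn^{-4}$ for all $j\ge1$, where $L$ is fixed. Put $Z_j(t)=Z_{j-1}(t)+tg_jZ_{j-L-1}(t)$, with $Z_j=1$ for $j\le0$. Write $\log Z_N(t)=\sum_kS_kt^k$. Then the coefficients of degree at most $4$ of the formal series*
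$$\sum_{j\ge1}\frac1{j!}\,\kappa_j\Big(\sum_kS_kt^k\Big)$$
*are $O(1)$. If $N=l_n+L+1$, those of degrees $1$ and $2$ are $O(n^{-2})$.*

*Proof.* The series is $\log\mathbb EZ_N(t)$. Suppose first that $N=l_n+L+1$. Then $\{j\le N\}\in\mathcal F_{j-L-1}$, so
$$\mathbb EZ_N(t)-1=t\sum_{j\le n+L+1}\mathbb E\big[1_{\{j\le N\}}Z_{j-L-1}(t)\,\mathbb E(g_j\mid\mathcal F_{j-L-1})\big].$$
The coefficient of $t^k$ is a sum of $O(n^k)$ terms of size $O(n^{-4})$. The same bound $O(n^{k-4})$ then holds for the logarithm.

By the analogue of (6), the $S_k$ are local sums. Passing to the actual $N$ changes each of them by a boundary term. By Lemma 1, this changes each cumulant by $O(1)$. ∎

We deduce formulas for the first three cumulants of a window sum. Let $g$ be any real window variable and $L\ge v+K$. Put $g^c_j=g_j-\tau_j\mathbb Eg/\bar\tau$. With expectations on the right taken for the two-sided stationary sequence of blocks,
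$$\frac1n\mathbb E\sum_{j\le N}g_j=\frac{\mathbb Eg}{\bar\tau}+O(n^{-1}),\tag{7}$$
$$\frac1n\mathrm{Var}\sum_{j\le N}g_j=\sigma_g^2+O(n^{-1}),\qquad\sigma_g^2=\frac1{\bar\tau}\sum_{|j|\le L}\mathbb E\,g_0^cg_j^c,\tag{8}$$
$$\frac1n\kappa_3\Big(\sum_{j\le N}g_j\Big)=\frac1{\bar\tau}\sum_{\mathrm{diam}\{0,j,k\}\le2L}\mathbb E\,g_0^cg_j^cg_k^c-\frac{3\sigma_g^2}{\bar\tau}\sum_{|j|\le L}\mathbb E\,g_0^c\tau_j+O(n^{-1}).\tag{9}$$

To see this, note that by (5) Lemma 2 applies to $g_j^c1_{\{j>v\}}$. The sum $\sum_{j\le N}g_j$ equals $S_1+n\mathbb Eg/\bar\tau$ plus a boundary term. Let $e_{ijk}$ count those of the three pairs from $i,j,k$ that are at distance at most $L$. Expanding the logarithm gives
$$-2S_2=\sum_{|i-j|\le L}g^c_ig^c_j,\qquad 6S_3=\sum_{i,j,k}(e_{ijk}-1)_+\,g^c_ig^c_jg^c_k .$$
Up to $O(1)$, the first three identities of Lemma 2 read
$$\mathbb ES_1=0,\qquad\mathrm{Var}\,S_1=-2\,\mathbb ES_2,\qquad\kappa_3(S_1)=3\,\mathrm{Cov}(S_1,-2S_2)-6\,\mathbb ES_3 .$$
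The first gives (7). The second, together with (7), gives (8).

In the third, compute the covariance by polarizing (8), with $2L$ in place of $L$, and compute $\mathbb ES_3$ by (7). A triple with $e\le1$ has an extreme index farther than $L$ from the other two, so it contributes $O(n^{-4})$ by (5). The same is true of $\mathbb Eg_0^c\tau_j$ for $|j|>L$. A triple with $e\ge2$ has diameter at most $2L$ and receives total weight $e-(e-1)=1$. The centring of $-2S_2$ produces the second term of (9).

### A.4 The signed root

Let $U=\sum_{j\le N}\xi_j$, which is the Taylor polynomial of $\ell=\log Z_N$. Put $\bar U=U/n$ and $u=\mathbb E\bar U$. Then $m_U=\sum_{j\le N}Y_j$. Lemma 2, with $g_j=\lambda'Y_j$ and $L=K$, gives
$$|m_u|+\big|\Sigma_u-n^{-1}\mathrm{Var}\,m_U\big|=\begin{cases}O(n^{-1})&\text{in the atomic case,}\\O(n^{-3})&\text{in the Harris case.}\end{cases}\tag{10}$$
Since $m_U-\sum_{i\le n}m(X_i,0)$ is a boundary term, $\Sigma_u\to\Sigma$. By (7), $D_u\to D$ and $u$ is bounded. The critical points of Section 2.2 are therefore analytic functions of $x$, with bounded derivatives, on a ball of fixed radius around $u^\circ$. Let $\tilde\theta(x)$ be the $\theta$-component of the unrestricted one.

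**Lemma 3.** *W.h.p., $W_n=nw(\bar U)+O(n^{-2.1})$ and $\tilde\theta_n=\tilde\theta(\bar U)+O(n^{-1.5})$.*

*Proof.* Replace $\lambda'Y_j(\theta)$ in (6) by complex numbers $z_j$ with $|z_j|\le1/(4K+4)$. Then $|\rho_j-1|\le1/(2K+2)$ by induction, because the denominator has modulus at least $1/2$. So $\sum_j\log\rho_j$ is analytic and bounded by $N$ on this polydisc.

W.h.p., every block sum of $m_*$ is at most $n^{0.0001}$. Cauchy's estimates and the chain rule then bound the derivatives of $\ell$ up to order $7$ by $Cn^{1.001}$ on $\Theta\times\{|\lambda|\le n^{-0.45}\}$.

Consider first the set $\{|\theta|\le n^{-0.46},\ |\lambda|\le n^{-0.45}\}$. On it, $|\ell-U|=O(n^{-2.1})$. W.h.p., both $\ell/n$ and $\bar U$ have gradient $O(n^{-0.49})$ at the origin, and Hessian
$$\begin{pmatrix}0&D'\\D&-\Sigma\end{pmatrix}+o(1)$$
throughout the set. For each such $\theta$, they are strictly concave in $\lambda$ and negative on the sphere $|\lambda|=n^{-0.45}$. Hence (3) is the maximum of $\ell$ over this ball, and
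$$r_n(\theta)=\max_{|\lambda|\le n^{-0.45}}U(\theta,\lambda)+O(n^{-2.1}).$$
The maximum on the right has Hessian $n(D'\Sigma^{-1}D+o(1))$ in $\theta$. It is minimal at $\tilde\theta(\bar U)=O(n^{-0.49})$, where its value is $O(n^{0.02})$.

Now let $|\theta|>n^{-0.46}$. By H1 and compactness, $|\mathbb E_\mu m(X,\theta)|\ge c|\theta|$. Lemma 1 and (7), applied on a grid of mesh $1/n$, show that w.h.p. $|\sum_jY_j(\theta)|\ge cn^{0.54}$ for all such $\theta$. By the bound on second derivatives, $\ell$ increases in the direction of $\sum_jY_j(\theta)$ up to $|\lambda|=n^{-0.47}$. Thus $r_n(\theta)\ge cn^{0.07}$, and these values of $\theta$ do not affect the infimum.

The restricted infimum is handled in the same way. The bound on $\tilde\theta_n$ follows from strong convexity. ∎

Case (b) can now be viewed as case (a). Rename $\theta$ as $\beta$, and add to $\bar U$ the deterministic term $\lambda'D_1\gamma$, where $(D_1,D)$ is an invertible square matrix. The unrestricted critical point then has $\lambda=0$ and value $0$, so $w$ is unchanged.

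Let $\varphi_x(\gamma)$ be twice the critical value of $x$ in $(\beta,\lambda)$ for fixed $\gamma$. It is minimal at $\tilde\gamma=\tilde\gamma(x)$. Taylor's formula gives
$$w=|H|^2,\qquad H(x)=\mathcal I(x)^{1/2}\tilde\gamma,\qquad\mathcal I(x)=\int_0^1t\,\nabla^2\varphi_x(t\tilde\gamma)\,dt .$$
The matrix $\mathcal I(u^\circ)$ is the inverse of the $\gamma\gamma$-block of $(D_u'\Sigma_u^{-1}D_u)^{-1}$. The differential of $\tilde\theta$ at $u^\circ$ is
$$\Delta\mapsto-(D_u'\Sigma_u^{-1}D_u)^{-1}D_u'\Sigma_u^{-1}m_\Delta .$$
Hence $H(u^\circ)=0$, and the differential of $H$ at $u^\circ$ is
$$\Delta\mapsto Jm_\Delta,\qquad\text{with }J\Sigma_uJ'=I_d .\tag{11}$$

We next include the estimated factor. Put $b^*=n\hat b/N$ in the atomic case and $b^*=\hat b$ in the Harris case. To treat the uncorrected statistic, put $b^*=0$.

The quantity $b^*$ is a smooth function of normalized window sums, which involve derivatives of order at most $3$ of the $Y_j$ at $\tilde\theta_n$. Expand these sums to second order around $0$ and use Lemma 3. W.h.p.,
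$$b^*=\mathfrak b(\bar V)+O(n^{-1.1}).$$
Here $\mathfrak b$ has bounded derivatives near $\mathbb E\bar V$, and the vector $V$ contains $U$. Each coordinate of $V$ is a window sum of a polynomial in the $\tau_j$ and in the block sums $f(B_j)$ of $f$. Write $\mathsf k_j=\kappa_j(V)/n$, and use the same symbols for the restrictions to $\mathcal P$.

Let $P$ be the Taylor polynomial of degree $5$ of $(1+\mathfrak b/n)^{-1/2}H$ at $\mathbb E\bar V$. Put $R=\sqrt n\,P(\bar V)$. By Lemmas 1 and 3,
$$\frac{W_n}{1+b^*/n}=|R|^2+O(n^{-2})\quad\text{w.h.p.}\tag{12}$$

Finally, put $b_n=\bar\tau b$ in the atomic case and $b_n=\mathcal B(u,\mathsf k_2,\mathsf k_3)$ in the Harris case. In both cases $b_n=O(1)$. Formulas (7)–(9) and the bound $\tilde\theta(u)=O(n^{-1})$ show that, for the corrected statistics,
$$\mathfrak b(\mathbb E\bar V)=b_n+O(n^{-1}).\tag{13}$$

### A.5 Cumulants of the signed root

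**Lemma 4.** *We have*
$$\kappa_1(R)=O(n^{-1/2}),\quad\kappa_2(R)=I_d+O(n^{-1}),\quad\kappa_3(R)=O(n^{-3/2}),\quad\kappa_4(R)=O(n^{-2}),$$
*and $\kappa_j(R)=O(n^{1-j/2})$ for each fixed $j\ge5$.*

*Proof.* The last bound comes from Lemma 1. For the others we use formal power series whose coefficients are bounded in $n$. Write $\equiv$ when the coefficients of degree at most $3$ agree up to $O(n^{-1})$.

*Step 1: a fixed point equation.* For a polynomial $G$ and $t\in\mathbb R^d$, put
$$\langle G\rangle_t=\frac{\mathbb E[Ge^{nt'P}]}{\mathbb E[e^{nt'P}]}=\sum_{j\ge0}\frac{n^j}{j!}\,\kappa(G,t'P,\dots,t'P).$$
Here $t'P$ appears $j$ times, and all polynomials are evaluated at $\bar V$. The term of degree $j$ of $\langle P\rangle_t$ is $n^{(j-1)/2}\kappa_{j+1}(R)[t^{\otimes j}]/j!$. So we must prove $\langle P\rangle_t\equiv t$.

By Lemma 1, $\langle G\rangle_t$ has bounded coefficients, and
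$$\langle G_1G_2\rangle_t-\langle G_1\rangle_t\langle G_2\rangle_t=\sum_j\frac{n^j}{j!}\,\kappa(G_1,G_2,t'P,\dots,t'P)\equiv0 .$$
Hence $\langle G\rangle_t\equiv G(x(t))$, where $x(t)=\langle\bar V\rangle_t$.

The relation between moments and cumulants gives, for polynomial $G$,
$$\mathbb E[\bar VG]=\sum_{j\ge0}\frac{n^{-j}}{j!}\,\mathsf k_{j+1}[\mathbb E\nabla^jG].$$
Apply this coefficientwise to $G=e^{nt'P}$, for which $n^{-j}\nabla^jG=\{(\nabla t'P)^{\otimes j}+O(n^{-1})\}G$. With $\Lambda(v)=\sum_{j=1}^4\mathsf k_j[v^{\otimes j}]/j!$, we obtain
$$x(t)\equiv\nabla\Lambda\big(\nabla(t'P)(x(t))\big).$$

Modulo $\equiv$, we may replace $P$ by $H$ and keep only the coordinates in $\mathcal P$. By (10), we may also replace $\mathsf k_1=u$ by $u^\circ$. Thus
$$x(t)\equiv\nabla\Lambda\big(\nabla(t'H)(x(t))\big),\qquad\langle P\rangle_t\equiv H(x(t)).\tag{14}$$
The argument of $\nabla\Lambda$ carries a factor $t$. So the first relation determines $x(t)$ modulo $\equiv$, degree by degree. It remains to exhibit a solution with $H(x(t))=t$.

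*Step 2: a solution.* Let $e_\lambda$ be the linear form $x\mapsto x(0,\lambda)$ on $\mathcal P$, and put $x_\lambda=\nabla\Lambda(e_\lambda)\in\mathcal P$. By Lemma 2, the coefficients of degree at most $4$ of $\lambda\mapsto\Lambda(e_\lambda)$ are $O(n^{-1})$. Differentiate in $\lambda$, and write $\partial_2$ for the gradient of an element of $\mathcal P$ in its second argument. We get
$$(\partial_2x_\lambda)(0,\lambda)\equiv0.\tag{15}$$

Consider the equations in $(\lambda,\theta)$
$$(\partial_\beta x_\lambda)(0,\lambda)=0,\qquad(\partial_2x_\lambda)(\theta,0)=0 .\tag{16}$$
They hold at the origin. Their linear parts converge to $D_\beta'\lambda=0$ and $\Sigma\lambda+D\theta=0$, where $D_\beta$ consists of the $\beta$-columns of $D$. This linear system is invertible in $(\lambda,\beta)$. So (16) defines $(\lambda,\beta)$ as an analytic function of $\gamma$, with bounded Taylor coefficients. Put $x=x_{\lambda(\gamma)}$.

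Elements of $\mathcal P$ vanish when their second argument is $0$. The second equation in (16) therefore says that the unrestricted critical point of $x$ is $(\theta,0)$. In particular $\tilde\gamma(x)=\gamma$. Hence $t=H(x)=\mathcal I(x)^{1/2}\gamma$ is an invertible change of variable, with bounded coefficients.

By (15) and the first equation in (16), the point $(0,\lambda)$ satisfies the restricted critical point equations modulo $\equiv$. Their Jacobian is invertible, so the restricted critical point is $\equiv(0,\lambda)$.

The gradient in $x$ of a critical value is evaluation at the critical point. Evaluation at $(\theta,0)$ is the zero form. Therefore, at $t=H(x)$,
$$\nabla(t'H)(x)=\tfrac12\nabla w(x)\equiv e_\lambda .$$
So $x=\nabla\Lambda(e_\lambda)$ solves (14), and $H(x)=t$. ∎

**Lemma 5.** $\mathbb E|R|^2=d+d\,\{b_n-\mathfrak b(\mathbb E\bar V)\}/n+O(n^{-2})$.

*Proof.* Let $\phi=w/(1+\mathfrak b/n)$. By the moment bounds of Lemma 1,
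$$\mathbb E|R|^2=n\phi+\tfrac12\phi''[\mathsf k_2]+\frac1n\Big\{\tfrac16\phi^{(3)}[\mathsf k_3]+\tfrac18\phi^{(4)}[\mathsf k_2\otimes\mathsf k_2]\Big\}+O(n^{-2}),$$
with $\phi$ and its derivatives taken at $\mathbb E\bar V$.

By (10) and (11), $w(u)=O(n^{-2})$, $\nabla w(u)=O(n^{-1})$ and $\frac12w''(u)[\mathsf k_2]=d+O(n^{-1})$. So $\mathfrak b$ contributes $-d\,\mathfrak b(\mathbb E\bar V)/n+O(n^{-2})$, and we may assume $\mathfrak b=0$. In the Harris case, (10) shows that the first two terms add up to $d+O(n^{-3})$. This proves the lemma in that case.

In the atomic case, homogeneity gives $nw(\bar U)=Nw(U/N)$. Expanding at $\mathbb E\xi_1$, we get w.h.p.
$$|R|^2=\sum_{j=2}^6\frac{N^{1-j}}{j!}\,w^{(j)}(\mathbb E\xi_1)\Big[\Big(\sum_{i\le N}(\xi_i-\mathbb E\xi_1)\Big)^{\otimes j}\Big]+O(n^{-2}).\tag{17}$$
Set the sum equal to $0$ if $N=0$. Both it and $|R|^2$ have second moments of polynomial growth, so their means differ by $O(n^{-2})$.

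For a fixed sample size $N$, the mean of the sum is a rational function of $N$, equal to $d+db/N+O(N^{-2})$. We show that its actual mean is the value of this function at $n/\bar\tau$, up to $O(n^{-2})$.

Expand the $j$th term of (17) and group equal indices. A pattern with $k$ distinct indices gives terms
$$N^{1-j}\sum_{i_1,\dots,i_k\text{ distinct}}g_1(B_{i_1})\cdots g_k(B_{i_k}).$$
If $k=j$, all the functions $g_i$ are centred. Given $N$, the completed blocks are exchangeable. Put $\chi(N)=N^{1-j}N(N-1)\cdots(N-k+1)$. The mean of the term above is then
$$\mathbb E\big[g_1(B_1)\cdots g_k(B_k)\,\psi(n-T_k)\big],\qquad\psi(t)=1_{\{t\ge0\}}\,\mathbb E\chi(l_t+k).\tag{18}$$

Write $\chi(N)=a_1N+a_0+a_{-1}/N+O(N^{-2})$. Note that $a_1=0$ unless $k=j$. By H0,
$$\mathbb El_t=\sum_{i=1}^t\mathbb P_A(X_i\in A)=t/\bar\tau+\text{const}+O(t^{-\infty}).$$
By Lemma 1, $\mathbb E(l_t+k)^{-1}=\bar\tau/t+O(t^{-2})$ and $\mathbb E(l_t+k)^{-2}=O(t^{-2})$. Treating $T_k\le n/2$ and $T_k>n/2$ separately, we obtain
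$$\psi(n-T_k)=\psi(n)-a_1T_k/\bar\tau+O(T_k^3n^{-2}).$$

If $k<j$, then (18) equals $\chi(n/\bar\tau)\prod_i\mathbb Eg_i+O(n^{-2})$. If $k=j$, there are at least two independent centred factors. Their product is orthogonal to constants and to $T_k=\tau_1+\dots+\tau_k$, so (18) is $O(n^{-2})$. In both cases this is the fixed-sample value at $N=n/\bar\tau$. ∎

### A.6 The characteristic function

The next lemma splits off a smooth component of the data, in the spirit of Bally and Caramellino (2016).

**Lemma 6.** *For every $\eta>0$, $\sup_{|t|\ge n^\eta}|\mathbb Ee^{it'R}|=O(n^{-\infty})$.*

*Proof.* We first find a $\sigma$-field $\mathcal G_0$ that determines the cuts, a family of disjoint time segments, and the path outside these segments. The family will have three properties.

- W.h.p. it contains at least $cn$ segments.
- Each segment lies within one of the first $N$ blocks.
- Given $\mathcal G_0$, the sums of $f$ over the segments are independent, and their laws dominate $c$ times Lebesgue measure on a fixed ball.

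In the atomic case, take the completed blocks whose length is the integer $k$ of H2.

In the Harris case, H5 holds with a fixed ball and a fixed constant on a set of endpoints of positive probability, since rational balls and constants suffice. Condition on all the $\omega_i$ and on $(X_{jk})_{j\ge0}$. Take the segments $(jk,(j+1)k]$ in $[1,n]$ whose endpoint states lie in that set and on which every $\omega_i$ exceeds $1/2$. These segments contain no cut. Condition also on the path outside them.

In both cases, Lemma 1 gives the number of segments.

Let $y_0$ be the centre of the ball and $\sigma=1/\log n$. Each conditional law dominates $c\sigma^s$ times the law $\mathcal N(y_0,\sigma^2I_s)$ conditioned on the ball. Realize this mixture with independent coins. W.h.p. at least $n_2=\lfloor n\sigma^{s+1}\rfloor$ coins select the Gaussian component. At a cost $O(n^{-\infty})$, we may take the first $n_2$ selected sums to be exactly Gaussian.

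Their standardized mean $G\sim\mathcal N(0,I_s)$ is independent of their residuals. Let $\mathcal G$ be generated by $\mathcal G_0$, the coins, the other segment sums and these residuals. Then $G$ is independent of $\mathcal G$, and
$$f(B_j)=f_j^0+c_jG,\qquad c_j\ge0,\qquad\sum_{j\le N}c_j=h\sqrt n,\qquad h=\sigma\sqrt{n_2/n}.$$
The $f_j^0$ and $c_j$ are $\mathcal G$-measurable, and $1/h$ is at most a power of $\log n$.

For each $\epsilon>0$, w.h.p. $|G|\le\log n$ and all $|f(B_j)|$ and $\tau_j$ are at most $n^\epsilon$. Each $c_j$ is at most $\tau_j/\sqrt{n_2}$, and each block enters boundedly many windows. Together with Lemma 1, this shows that w.h.p. $\bar V-\mathbb E\bar V$ is a polynomial in $G$ whose $\mathcal G$-measurable coefficients are $O(n^{-0.49})$. By (11),
$$R=R^0+hJG^{(r)}+P^0(G).$$
Here $R^0$ is $\mathcal G$-measurable, $G^{(r)}$ consists of the first $r$ coordinates of $G$, and the polynomial $P^0$ has coefficients $O(n^{-0.48})$.

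On $|G|\le2\log n$, consider the phase $t'R/(h|t|)$ in the direction $(J't,0)$. Its first derivative is bounded above and away from zero, and its higher derivatives are bounded. Insert a smooth cutoff equal to $1$ on $|G|\le\log n$, and integrate by parts $j$ times against the Gaussian density. This gives, w.h.p.,
$$\big|\mathbb E[e^{it'R}\mid\mathcal G]\big|\le C_j(h|t|)^{-j}+O(n^{-\infty}).$$
Since $j$ is arbitrary, the lemma follows. ∎

For small $t$ we use the method of cumulants, as in Saulis and Statulevičius (1991).

**Lemma 7.** *For all small enough $\eta>0$, uniformly in $|t|\le n^{\eta/3}$,*
$$\mathbb Ee^{it'R}=\exp\Big\{\sum_{j=1}^7\frac{i^j}{j!}\kappa_j(t'R)+O(n^{-2})\Big\}+O(n^{-\infty}).$$

*Proof.* Let $k=\lceil n^\eta\rceil$. Replace each term of $V$ by its approximation of range $k$, clipped to $[-k,k]$. The error is $O(n^{-\infty})$ in every finite moment.

Next replace $(X_{jk})_{jk\le2n}$ by independent variables with the same marginals, and fill the gaps with the bridges of the chain. By H0, this changes the law of the path by $O(n^{-\infty})$ in total variation.

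Call the resulting vectors $\hat V$ and $\hat R$. The cumulants of fixed order of $R$ and $\hat R$ differ by $O(n^{-\infty})$. So do their characteristic functions for $|t|\le n$.

Groups of terms of $\hat V$ that are more than $4k$ apart are independent. So at most $n\,j!\,(Ck)^j$ tuples contribute to a cumulant of order $j$, and each contributes at most $j^{2j}k^j$. In the Leonov–Shiryaev formula for $j$ monomials of degree at most $5$, there are at most $(5j)^{5j}$ partitions. As in Lemma 1, we get for every unit vector $e$ and every $j\ge2$
$$|\kappa_j(e'\hat R)|\le n^{1-j/2}(jk)^{Cj},$$
with $C$ independent of $j$ and $\eta$.

Put $\Psi(z)=\sum_{j\le2k}\kappa_j(e'\hat R)z^j/j!$ for complex $|z|\le\sqrt{2k}$. For small $\eta$, the term of order $j\ge8$ is at most $n^{1-0.4j}$. These terms add up to $O(n^{-2})$. Lemma 4 controls the other terms, and gives $|\Psi|\le2k$.

By Cauchy's estimate, the Taylor coefficients of $e^\Psi$ satisfy $|a_j|\le e^{2k}(2k)^{-j/2}$. For $j\le2k$ they equal $\mathbb E(e'\hat R)^j/j!$. Hence, for real $|z|\le e^{-2}\sqrt{2k}$, both $\mathbb E\exp(iz\,e'\hat R)$ and $\exp\Psi(iz)$ lie within $2e^{-2k}$ of $\sum_{j<2k}a_j(iz)^j$. ∎

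### A.7 Proof of Theorems 1 and 2

We use the parity argument of Barndorff-Nielsen and Hall (1988). Let $\Xi=\mathbb E[RR']-I_d$, which is $O(n^{-1})$. By Lemma 4, the exponent in Lemma 7 has real part $-\frac12t'\kappa_2(R)t+O(n^{-2}(1+|t|)^6)$. Its imaginary part is $t'\kappa_1(R)+O(n^{-3/2}(1+|t|)^7)$. So, for $|t|\le n^{\eta/3}$,
$$\mathrm{Re}\,\mathbb Ee^{it'R}=e^{-|t|^2/2}\Big\{1-\tfrac12t'\Xi t+O\big(n^{-2}(1+|t|)^C\big)\Big\}+O(n^{-\infty}).$$

Multiply $R$ by an independent random sign and add an independent $\mathcal N(0,n^{-6}I_d)$ vector. W.h.p. this changes $|R|^2$ by $O(n^{-2})$. The new vector has characteristic function $e^{-n^{-6}|t|^2/2}\,\mathrm{Re}\,\mathbb Ee^{it'R}$. By Lemma 6 and Fourier inversion, its density is, uniformly in $y$,
$$(2\pi)^{-d/2}e^{-|y|^2/2}\big\{1+\tfrac12(y'\Xi y-\mathrm{tr}\,\Xi)\big\}+O(n^{-2}).$$

Integrate over $|y|^2\le z$, using $F_d(z)-F_{d+2}(z)=2zF_d'(z)/d$. With (12) and Lemma 5, we obtain in the reference model
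$$\mathbb P\big(W_n\le(1+b^*/n)z\big)=F_d(z)-\frac{b_n-\mathfrak b(\mathbb E\bar V)}n\,zF_d'(z)+O(n^{-2}).\tag{19}$$
For the uncorrected statistic, $\mathfrak b=0$. For the corrected one, the second term is $O(n^{-2})$ by (13).

For Theorem 1, condition on $T_0$ and apply (19) with horizon $n-T_0$. Since $T_0$ has all moments, $T_0\le n/2$ w.h.p., and
$$\mathbb E_\nu\big[(n-T_0)^{-1};\,T_0\le n/2\big]=n^{-1}+O(n^{-2}).$$
This proves Theorem 1.

For Theorem 2, apply (19) with horizon $n_1$ and average over the first $n_0$ observations, as in A.2. This proves the two coverage statements.

It remains to prove the efficiency statements. The sum $m_U$ omits at most $3n_0$ observations, all at the two ends of the sample. Under $\mathbb P_\mu$, the moment bounds of Lemma 1 and a maximal inequality show that their sum is $O_P(\sqrt{n_0})$. The same holds under $\mathbb P_\nu$, by coupling with the stationary chain. Hence $m_U=n\bar m_n+o_P(\sqrt n)$. The claims now follow from Lemma 3, the differentials computed in A.4 and the central limit theorem for $\bar m_n$. ∎

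### A.8 Proof of Proposition 3

Divide $S$ into equal cubes with side of order $\delta=n_0^{-1/(2h+4k)}$. Let $x$ and $y$ lie in cells $I$ and $I'$. Define $\hat{\mathsf p}(x,y)$ as the frequency of $\{X_{i-q}\in I,\,X_i\in I'\}$, divided by $\Phi(I')$ times the frequency of $\{X_{i-q}\in I\}$.

With frequencies replaced by stationary probabilities, this ratio is an average of $\mathsf p$ over $I\times I'$. It is then within $O(\delta^h)$ of $\mathsf p(x,y)$. These probabilities are at least $c\delta^{2k}$, since $\mu\ge c\,\Phi$.

By H0, the chain can be coupled w.h.p. with a stationary one from time $\lceil\sqrt{n_0}\rceil$ on. Lemma 1 and a union bound then show that, w.h.p., all the frequencies are within $n_0^{-1/2+\epsilon}$ of their stationary values. Therefore, w.h.p.,
$$\sup_{S^2}|\hat{\mathsf p}-\mathsf p|=O\big(\delta^h+n_0^{-1/2+\epsilon}\delta^{-2k}\big)=O\big(n_0^{-h/(2h+4k)+\epsilon}\big).$$
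Since $\epsilon>0$ is arbitrary, H4 holds for every $a<\alpha h/(2h+4k)$. ∎
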